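# One Identity and One Energy Inequality Give the Mode Estimates of Causal Attention Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Near an eigendirection of the value matrix, perturbations of causal attention that oscillate in logarithmic token position evolve at rates set by the value spectrum. This is the main result of *Mean–Covariance Competition Governs Collapse and Multi-Cluster States in Causal Attention Dynamics*. Its proof there differentiates three attention models separately and then solves the mode equation for three classes of value matrices. We prove the full result without differentiating the vector field or solving the mode equation. One exact identity gives all three linearizations, and one energy inequality with a free scaling parameter gives all the spectral estimates.

## 1 Introduction

Causal attention can be modeled as a flow of tokens on the unit sphere, with each token driven by a weighted average of its prefix (Geshkovski et al., 2023; Karagodin et al., 2024). If all tokens sit at one eigenvector of the value matrix $V$, nothing moves. Anonymous (2026), cited below as [MC], determines the linear response at this state. That response is independent of the query and key matrices, and its Fourier modes obey explicit bounds in terms of the eigenvalues and Jordan blocks of $V$.

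The proof in [MC] is elementary, but each model and each class of matrices has its own calculation. This suggests a question:

> *Which properties of attention and of the value matrix do these calculations actually use?*

For the linearization, it is enough that the attention weights average to one and are nearly uniform near consensus. For the estimates, it is enough that $V$ acts on the transverse directions as a real diagonal matrix plus an error that rescaling makes small.

### 1.1 Main Contributions

We reprove the main result of [MC], namely its Propositions B.7–B.8 and Theorems B.9–B.11, with no added hypotheses.

- We write the nonlinear vector field so that every term contains the displacement from consensus as a factor. The linearization is then read off by evaluating the coefficients at consensus.
- We replace the three explicit solutions by one energy inequality. All five bounds in Theorems B.9–B.11 follow by substitution. The inequality also covers value matrices that do not commute at different times.

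The only outside facts used are the spectral theorem, Grönwall's inequality, and existence and uniqueness for linear ordinary differential equations.

**Organization.** Section 2 puts the attention models in a common form. Section 3 states the theorem and compares the two proofs. Appendix A credits earlier work, and Appendix B contains the complete proof.

## 2 Causal Attention as a Weighted Prefix Average

**Token profiles.** Let $d\ge2$. Positions $s$ range over $\{1,\dots,L\}$ in the finite model and over $(0,1]$ in the continuum model. The prefix average is, respectively,

$$\langle f\rangle_s=\frac1s\sum_{u=1}^{s}f(u)\qquad\text{or}\qquad\langle f\rangle_s=\frac1s\int_0^s f(u)\,du .$$

A profile is a measurable map $s\mapsto x(s)\in\mathbb S^{d-1}$. We use Euclidean and operator norms, and write $\mathsf P_v=I-vv^\top$ for a unit vector $v$.

**Exact and truncated dynamics.** Let $V(t),T(t)\in\mathbb R^{d\times d}$ be the value and query–key matrices, and let $0\le\beta<\infty$. Profiles evolve by

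$$\partial_t x=F[x],\qquad F[x](s)=\mathsf P_{x(s)}V\mathcal M[x](s).$$

For exact softmax and for the mean–covariance truncation of [MC], respectively,

$$\mathcal M[x](s)=\frac{\langle e^{\beta x(s)^\top Tx}\,x\rangle_s}{\langle e^{\beta x(s)^\top Tx}\rangle_s}
\qquad\text{and}\qquad
\mathcal M[x](s)=\langle x\rangle_s+\beta\,\Sigma_sT^\top x(s).$$

Here $\Sigma_s=\langle x\,(x-\langle x\rangle_s)^\top\rangle_s$ is the prefix covariance.

**A common form.** For fixed $s$, define the centered score $\sigma(u)=\beta\,x(s)^\top T\,(x(u)-\langle x\rangle_s)$. The definition of $\Sigma_s$ gives $\langle\sigma x\rangle_s=\beta\Sigma_sT^\top x(s)$, and centering the scores does not change a softmax. Since $\langle\sigma\rangle_s=0$, every model above has the form

$$\mathcal M[x](s)=\langle wx\rangle_s,\qquad\langle w\rangle_s=1,\qquad\text{where}\quad w=\frac{e^\sigma}{\langle e^\sigma\rangle_s}\quad\text{or}\quad w=1+\sigma. \tag{1}$$

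The weights need not be positive.

## 3 Linear Response and the Value Spectrum

### 3.1 The Main Theorem

Fix a unit vector $\hat e$ with $V(t)\hat e=\lambda(t)\hat e$, and put $\mathsf P=\mathsf P_{\hat e}$. Call $v\in\mathbb C^d$ *tangent* if $\hat e^\top v=0$. Conditions on coefficients and differential equations are understood for almost every $t$. Let $e_1$ be the first standard basis vector, and let $N_k$ be the $k\times k$ shift, with ones on the superdiagonal and zeros elsewhere. Write $\operatorname{cond}S=\|S\|\|S^{-1}\|$.

**Theorem 3.1** (Main result of [MC]).

**(i) Linearization.** *In each model of Section 2, the profile $x\equiv\hat e$ is stationary. For real, measurable, tangent $y$ with $\delta=\sup_s|y(s)|\le1$,*

$$F\left[\frac{\hat e+y}{|\hat e+y|}\right](s)=\mathsf PV\langle y\rangle_s-\lambda y(s)+O(\delta^2), \tag{2}$$

*with a constant depending only on $\|V\|$ and $\beta\|T\|$. The linearized equation is therefore $\partial_ty=\mathsf PV\langle y\rangle_s-\lambda y$, for every $\beta$ and $T$.*

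**(ii) Fourier modes.** *In the continuum, let $r=-\log s$ and $\xi\in\mathbb R$. The harmonic $y=e^{i\xi r}\widehat Y(t)$ solves the linearized equation if and only if*

$$\partial_t\widehat Y=a\,\mathsf PV(t)\widehat Y-\lambda(t)\widehat Y,\qquad a=\frac1{1-i\xi}. \tag{3}$$

*For locally integrable $V$, each tangent initial amplitude determines a unique locally absolutely continuous solution, and this solution stays tangent.*

**(iii) Spectral estimates.** *These solutions obey the following bounds for all $\xi\in\mathbb R$ and $t\ge0$.*

- **(a) Symmetric matrix.** *Let $V$ be constant and symmetric, with eigenvalues $\lambda_1>\lambda_2\ge\dots\ge\lambda_d$ and $\lambda=\lambda_1>0$. Then*

$$|\widehat Y(t)|\le\exp\left[-\left(\lambda_1-\frac{\lambda_2}{1+\xi^2}\right)t\right]|\widehat Y(0)|\le e^{-\min\{\lambda_1,\lambda_1-\lambda_2\}t}\,|\widehat Y(0)|. \tag{4}$$

- **(b) One Jordan block.** *Let $V=\lambda I+N_d$ with $\lambda\in\mathbb R$, and let $\hat e=\pm e_1$. Then*

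$$|\widehat Y(t)|\le3\,(1+t^{d-2})\exp\left(-\frac{\lambda\xi^2t}{1+\xi^2}\right)|\widehat Y(0)|. \tag{5}$$

- **(c) Time-dependent eigenvalues.** *Let $S$ be constant, real and invertible, with $Se_1=\pm\hat e$. Let*

$$V(t)=S\operatorname{diag}\big(\lambda(t),\ \lambda_2(t)I+N_{m_2},\ \dots,\ \lambda_M(t)I+N_{m_M}\big)S^{-1},$$

  *where the eigenvalues are real and locally integrable, and $\lambda-\lambda_b\ge\gamma>0$ for $b\ge2$. With $m_{\max}=\max_bm_b$,*

$$|\widehat Y(t)|\le3\operatorname{cond}S\,(1+t^{m_{\max}-1})\exp\left(-\frac{\xi^2\int_0^t\lambda+\gamma t}{1+\xi^2}\right)|\widehat Y(0)|. \tag{6}$$

  *If moreover $\lambda(t)\ge\lambda_*>0$ and $0<\eta<\min\{\lambda_*,\gamma\}$, then for some $C_\eta$ independent of $\xi$ and $t$,*

$$|\widehat Y(t)|\le C_\eta\,e^{-\eta t}\,|\widehat Y(0)|. \tag{7}$$

The proof is in Appendix B.

### 3.2 Comparison of the Proofs

| Step | Proof in [MC] | Proof here |
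|---|---|---|
| Linearization | Expands the covariance, and differentiates the projection, the finite softmax and the continuum softmax quotient | Identity (8) |
| Mode equation | Transforms the dynamics to logarithmic position and computes the multiplier of an exponential kernel | The integral of a power |
| Estimates | Solves (3) three times, by an eigenvector expansion, a nilpotent series, and commuting block exponentials | Inequality (11) |

The energy argument also explains the polynomial factors. Rescaling a Jordan chain of length $m$ divides its off-diagonal entries by $\tau$ and distorts lengths by at most $\tau^{m-1}$. Up to time $t$, the chain therefore costs a factor $\tau^{m-1}e^{t/\tau}$ relative to a diagonal matrix. Taking $\tau$ of order $t$ gives the polynomial bounds, and keeping $\tau$ fixed gives the purely exponential ones.

## 4 Conclusion and Limitations

The linear response of causal attention at a constant eigenprofile follows from the normalization of the weights and one energy inequality. Neither step needs separate arguments for the different models or spectral cases.

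**Limitation.** Like the original, Theorem 3.1 concerns linearized modes and does not assert nonlinear collapse. The conditional mean-field limit and the stationary measures of [MC] are separate results, which we neither use nor reprove.

# Appendix

## A Related Works

**Clustering under a causal mask.** Karagodin et al. (2024) prove consensus from almost every initial state when $V=I$, and conjecture the limits for other value matrices. Nguyen et al. (2026) obtain two-cluster results under structural assumptions, while Yi (2026) disproves the unrestricted two-cluster conjecture. These works concern finitely many tokens.

**Linearization of attention.** Li & Altafini (2026) and Altafini (2026) study the local stability of eigenvector consensus in discrete time. Yi (2026, Lemmas 2.1–2.2) uses an energy estimate for the first token and computes the diagonal Jacobian blocks at finite causal equilibria. Ye (2026, Appendix A.4) gives a short consensus linearization for $V=I$. Both Ye and [MC] use normalization to cancel the derivative of the weights, and identity (8) makes the same cancellation before any derivative is taken. The closest precedent we know for (8) is equation (3.1) of Kuehn & Yoon (2026). It writes unmasked attention with $T=V=V^\top$ as a linear system in eigencoordinates with state-dependent coefficients.

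**Energy estimates for linear systems.** Bounding a solution through the derivative of its norm is the logarithmic-norm method of Dahlquist and Lozinskii; see Söderlind (2006). Shrinking the off-diagonal part of a Jordan form by rescaling is also classical (Hirsch & Smale, 1974, Chapter 7).

**What is borrowed and what is added.** The theorem, the harmonics and the covariance identity behind (1) are due to [MC]. So is the device of discarding the first Jordan coordinate and recovering the norm from tangency, which appears in the proof of its Theorem B.11. We add the treatment of all the models through (1) and (8), and the reduction of all the spectral cases to Proposition B.1. The proof in [MC] is the only earlier proof of the full theorem that we know.

## B Proof of the Main Theorem

### B.1 An exact identity at consensus

*Proof of Theorem 3.1(i).* For any profile $x$, put $h=x-\hat e$. Since $\langle w\rangle_s=1$ and $V\hat e=\lambda x(s)-\lambda h(s)$,

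$$V\langle wx\rangle_s=\lambda x(s)+V\langle wh\rangle_s-\lambda h(s).$$

The projection $\mathsf P_{x(s)}$ annihilates the first term, so

$$\boxed{\,F[x](s)=\mathsf P_{x(s)}\big(V\langle wh\rangle_s-\lambda h(s)\big).\,} \tag{8}$$

In particular $F[\hat e]=0$.

Now let $x=(\hat e+y)/|\hat e+y|$. From $|\hat e+y|^2=1+|y|^2$ we get $h=y+O(\delta^2)$, and hence $\mathsf P_{x(s)}=\mathsf P+O(\delta)$. Also $|\sigma|\le2\beta\|T\|\sup|h|$, so both weights in (1) satisfy $w=1+O(\delta)$. These bounds are uniform in the positions and in $L$.

Each term of (8) contains a factor $h=O(\delta)$, and $|\lambda|\le\|V\|$. Replacing $\mathsf P_{x(s)},w,h$ by $\mathsf P,1,y$ therefore changes (8) by $O(\delta^2)$, which is (2). □

### B.2 Fourier modes are powers of the position

*Proof of Theorem 3.1(ii).* We have $e^{i\xi r}=s^{-i\xi}$ and

$$\frac1s\int_0^su^{-i\xi}\,du=\frac{s^{-i\xi}}{1-i\xi},$$

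which gives (3). This is a linear system with locally integrable coefficients, and its right-hand side maps the tangent subspace into itself. Its solution therefore exists, is unique, and stays tangent. □

### B.3 One energy inequality

**Proposition B.1.** *Let $V$ and $\mu:[0,\infty)\to\mathbb R$ be locally integrable. Suppose that a constant real invertible matrix $S$, with $Se_1=\pm\hat e$, satisfies*

$$S^{-1}V(t)S=\begin{pmatrix}\lambda(t)&*\\0&D(t)+N\end{pmatrix}. \tag{9}$$

*Here $D(t)$ is diagonal with entries at most $\mu(t)$, and $N$ is a fixed direct sum of shifts of sizes at most $m$. Put $\kappa=\lambda-\mu/(1+\xi^2)$. Then every tangent solution of (3) satisfies, for all $\tau\ge1$ and $t\ge0$,*

$$|\widehat Y(t)|\le\operatorname{cond}S\;\tau^{m-1}\exp\left(\frac{\|N\|\,t}{\tau}-\int_0^t\kappa\right)|\widehat Y(0)|. \tag{10}$$

*Proof.* Let $W$ consist of the last $d-1$ rows of $S^{-1}$. Then $W\hat e=0$, so (9) gives $W\mathsf PV=WV=(D+N)W$.

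Let $G$ be the diagonal matrix with entries $1,\tau,\tau^2,\dots$ along each block of $N$, so that $GD=DG$ and $GN=\tau^{-1}NG$. By (3), the vector $z=GW\widehat Y$ satisfies $\dot z=a(D+N/\tau)z-\lambda z$. Since $z^*Dz$ is real, $\operatorname{Re}a=1/(1+\xi^2)$ and $|a|\le1$,

$$\boxed{\,\frac12\frac{d}{dt}|z|^2=\frac{z^*Dz}{1+\xi^2}+\frac{\operatorname{Re}(a\,z^*Nz)}{\tau}-\lambda|z|^2\le\left(\frac{\|N\|}{\tau}-\kappa\right)|z|^2.\,} \tag{11}$$

The vector $S(0,W\widehat Y)$ differs from $\widehat Y$ by a multiple of $\hat e$. As $\widehat Y$ is orthogonal to $\hat e$, it is no longer than that vector. The entries of $G$ lie in $[1,\tau^{m-1}]$, so

$$|\widehat Y(t)|\le\|S\|\,|z(t)|,\qquad|z(0)|\le\tau^{m-1}\|S^{-1}\|\,|\widehat Y(0)|.$$

Grönwall's inequality applied to (11) now gives (10). □

*Proof of Theorem 3.1(iii).* Each case has the form (9), with $\|N\|\le1$ and the following data.

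| Case | $S$ | $N$ | $m$ | $\mu$ | $\kappa$ |
|---|---|---|---|---|---|
| (a) | orthonormal eigenbasis | $0$ | $1$ | $\lambda_2$ | $\lambda_1-\lambda_2/(1+\xi^2)$ |
| (b) | $I$ | $N_{d-1}$ | $d-1$ | $\lambda$ | $\lambda\xi^2/(1+\xi^2)$ |
| (c) | as given | $\bigoplus_bN_{m_b}$ | $m_{\max}$ | $\lambda-\gamma$ | $(\xi^2\lambda+\gamma)/(1+\xi^2)$ |

Given $t$, take $\tau=\max\{1,t\}$ in (10). The factor $\tau^{m-1}e^{\|N\|t/\tau}$ equals $1$ in case (a) and is always at most $3(1+t^{m-1})$. This proves (5), (6) and the first bound in (4).

The rate $\kappa$ is a convex combination of $\lambda$ and $\lambda-\mu$, so $\kappa\ge\min\{\lambda,\lambda-\mu\}$. This gives the second bound in (4). It also gives (7), with $C_\eta=\tau^{m-1}\operatorname{cond}S$, on taking $\tau=\max\{1,(\min\{\lambda_*,\gamma\}-\eta)^{-1}\}$ in (10). □

**Scope of the estimate.** Proposition B.1 does not require $D(t)$ to commute with $N$. When $m=1$ we have $N=0$ and $G=I$, and the proof works unchanged for any real symmetric $D(t)\preceq\mu(t)I$. Thus $|\widehat Y(t)|\le e^{-\int_0^t\kappa}|\widehat Y(0)|$ for every locally integrable symmetric $V(t)$ having $\hat e$ as an eigenvector, where $\mu(t)$ is its largest eigenvalue on $\hat e^\perp$. The other eigenvectors may move with $t$, which the fixed-basis hypothesis of [MC] excludes.
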